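# Globally Convergent Fixed-Point Algorithms of Optimal Order for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fixed-point (FastICA) algorithm for independent component analysis converges quadratically, or cubically for symmetric sources. With robust nonlinearities, this holds only near a solution and under a non-degeneracy condition. In this paper, we determine the best order of convergence that such an iteration can have, and we attain it globally. We keep the usual update, but compute a bounded nonlinearity from the distribution of the current output. For all non-Gaussian sources of finite variance and all sufficiently small bandwidths, the iteration converges to an independent component from almost every initial point. If the sources have $r$ finite moments, where $r\ge2$ is any real number, order $r-1$ is obtained, with no condition on symmetry or cumulants. Conversely, no update computed from the expectations $E\{G(\mathbf w^T\mathbf x)\}$ and $E\{\mathbf xg(\mathbf w^T\mathbf x)\}$ at the current point can guarantee a higher order, however many functions it uses. For $r>2$, we also give a version in which no bandwidth has to be chosen.

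## 1 Introduction

Many problems in signal processing require the recovery of unknown signals from their linear mixtures. Independent component analysis (ICA) [2] does this by assuming that the signals are statistically independent. After centering and sphering, the data follow the model

$$\mathbf x=\mathbf A\mathbf s, \tag{1}$$

where $\mathbf A=(\mathbf a_1,\dots,\mathbf a_n)$ is orthogonal, $n\geq 2$, and the sources $s_i$ are independent, with zero mean and unit variance.

A standard way of finding a column of $\mathbf A$ is Hyvärinen's fixed-point algorithm [4]. Given a unit vector $\mathbf w$ with output $y=\mathbf w^T\mathbf x$, it computes

$$\mathbf w^+=E\{\mathbf xg(y)\}-E\{g'(y)\}\mathbf w,\qquad \mathbf w^*=\mathbf w^+/\|\mathbf w^+\|. \tag{2}$$

The convergence theorem of [4] concerns exact expectations, and assumes that

$$E\{s_jg(s_j)-g'(s_j)\}\ne0. \tag{3}$$

It states that (2) converges locally to $\mathbf a_j$, up to sign, with order two, or with order three for symmetric sources. Global convergence is obtained only for the non-robust choice $g(u)=u^3$.

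In this paper, we strengthen that theorem in three respects at once. The order becomes $r-1$ for sources with $r$ moments, the convergence becomes global although $g$ is bounded, and (3) is replaced by non-Gaussianity alone. We also prove that the order $r-1$ is optimal. Earlier results are reviewed in Section 2, and the nonlinearities are constructed in Section 3. The convergence theorems and the lower bound are stated in Section 4, and Section 5 concludes. The proofs are in the Appendix.

## 2 Convergence of Fixed-Point Algorithms

### 2.1 Order of convergence

As in [4], we assume that (1) holds and that expectations are exact. Since signs cannot be identified, the error is measured by

$$e_j(\mathbf w)=\sqrt{1-(\mathbf a_j^T\mathbf w)^2}.$$

An update has *order $q$ at $\mathbf a_j$* if it is defined near $\mathbf a_j$ and satisfies $e_j(\mathbf w^*)\le Ce_j(\mathbf w)^q$ there. "Almost every" refers to the uniform measure on the sphere.

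### 2.2 Earlier results

The local analysis of (2) was refined by Oja and Yuan [10] and by Shen, Kleinsteuber and Hüper [13]. For a fixed $g$, the orders two and three are exact unless certain coefficients happen to vanish; see [4, eq. (33)]. Wei [16] showed that the tanh and Gaussian nonlinearities can have attractive fixed points that are not solutions.

Global results are known for kurtosis [3, 5]. More generally, iterations based on a cumulant of order $p$ converge globally with order $p-1$ [12, 14]. They use polynomial nonlinearities and require that cumulant to be finite and non-zero. They therefore fail for a non-Gaussian source whose finite moments all agree with the Gaussian ones.

Two papers are closest to ours. Belkin, Rademacher and Voss [1] proved convergence from almost every initial point for contrasts that split into a sum over the sources and have a "hidden convexity" property. Kumar, Sarkar, Bickel and Bean [7] obtained additive contrasts from the logarithm of the characteristic function, a tool used earlier in ICA by Yeredor [18]. Their global analysis assumes a sign condition on a third derivative for each source. We use both of these ideas. Our contribution is a kernel for which the required monotonicity can be *proved* for every non-Gaussian distribution, and which also gives the optimal order.

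Among recent work, Watts and Manton [15] learn $g$ from the empirical characteristic function and evaluate the method experimentally. Wasserstein contrasts [8] avoid the choice of $g$, but their guarantees concern the global optimum and not an iteration that finds it.

## 3 Nonlinearities Adapted to the Current Output

### 3.1 Definition

Fix an integer $d\ge2$. Put $c_l=(-1)^l\binom{2d}{d+l}$ for $|l|\le d$, and define on $(0,1]$

$$J(t)=2\sum_{l=1}^d\frac{c_l}{l}\,1\{t\le l/d\},\qquad K(t)=\frac12\int_t^1\Big(1-\frac{u^2}{t^2}\Big)J(u)\,du. \tag{4}$$

For example, if $d=2$, then $J=-7$ on $(0,\frac12]$ and $J=1$ on $(\frac12,1]$. The kernel $K$ extends to a continuously differentiable function on $[0,1]$ (Appendix A.1).

Let $\varphi_y(t)=E\{e^{\mathrm ity}\}$. For a *bandwidth* $0<T\le1$, we use in (2) the nonlinearity

$$\boxed{\,g(u)=\frac1T\int_0^1\operatorname{Im}\Big[\frac{e^{\mathrm iTtu}}{\varphi_y(Tt)}\Big]K(t)\,dt.\,} \tag{5}$$

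It is recomputed at each step, from the distribution of the scalar $y$ only.

Any standardized variable satisfies $\operatorname{Re}\varphi(t)\ge1-t^2/2\ge1/2$ and $|\varphi'(t)|\le1$ on $[-1,1]$. Thus (5) is always defined, and an integration by parts gives

$$T|g(u)|+|g'(u)|\le \frac{C_d}{1+T|u|}.$$

In particular, $ug(u)$ is bounded, which is the criterion for a robust nonlinearity in [4, Theorem 3].

### 3.2 Behavior under the ICA data model

Let $\varphi_i$ be the characteristic function of $s_i$. For $|t|\le 1$ and $0<\tau\le1$, put

$$D_i(t)=\log|\varphi_i(t)|+\frac{t^2}2,\qquad \theta_i(\tau)=\frac1{\tau^2}\int_0^1D_i(\tau t)K'(t)\,dt,$$

and let $\theta_i(0)=0$. We call $\theta_i$ the *gain* of the source. A Gaussian source has zero gain.

**Lemma 1** *In the coordinates $\mathbf z=\mathbf A^T\mathbf w$, the update (2) with the nonlinearity (5) is*

$$z_i^+=z_i\,\theta_i(T|z_i|),\qquad i=1,\dots,n. \tag{6}$$

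The next lemma is the central estimate of the paper.

**Lemma 2** *Let $s$ be a standardized variable with gain $\theta$.*

*(a) Both $\theta(\tau)$ and $\tau\theta'(\tau)$ tend to zero with $\tau$. If $E|s|^r<\infty$ with $2\le r\le2d$, then $|\theta(\tau)|+\tau|\theta'(\tau)|\le C\tau^{r-2}$ on $(0,1]$.*

*(b) If $s$ is non-Gaussian, there are a sign $\sigma=\pm1$ and constants $c,M>0$ and $\tau_0\in(0,1]$ such that*

$$\sigma\theta(\tau)\ge c\tau^M,\qquad \sigma\tau\theta'(\tau)\ge c\tau^M\qquad(0<\tau\le\tau_0).$$

Part (a) makes small coordinates vanish rapidly. Part (b) makes every balance between two or more coordinates unstable.

## 4 Fixed-Point Algorithms of Optimal Order

### 4.1 Algorithm for one unit

**Theorem 1** *Assume the model (1), with at least one non-Gaussian source. Let $E|s_i|^r<\infty$ for all $i$, where $2\le r\le2d$. There is a $T_0>0$, depending on $d$ and on the source distributions, such that for every $T\in(0,T_0]$ the iteration (2), (5) has the following properties.*

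*(a) For every non-Gaussian source $s_j$,*

$$e_j(\mathbf w^*)\le C\,e_j(\mathbf w)^{r-1}\qquad\text{whenever }e_j(\mathbf w)\le1/2.$$

*Even for $r=2$, we have $e_j(\mathbf w^*)=o(e_j(\mathbf w))$ as $e_j(\mathbf w)\to0$.*

*(b) For almost every initial vector, all iterates $\mathbf w_k$ are defined, and $e_j(\mathbf w_k)\to0$ for some non-Gaussian source $s_j$.*

Thus four moments give cubic convergence without symmetry, and six moments give order five. If all moments are finite, any prescribed order is reached by taking $d$ large enough.

### 4.2 Optimality of the order

One might hope to do better by using several nonlinearities and combining the results. All expectations $E\{G(y)\}$ and $E\{\mathbf xg(y)\}$ are determined by the two measures

$$P(B)=\Pr(y\in B),\qquad \mathbf Q(B)=E\{\mathbf x\,1(y\in B)\}.$$

A *one-point rule* is any measurable map from $(\mathbf w,P,\mathbf Q)$ to a unit vector $\mathbf w^*$. Here measures carry the usual $\sigma$-field, generated by their values on Borel sets. The class contains (2) with any fixed $g$, the stabilized and gradient versions of (2), and the update (2), (5). Where a formula is undefined, we give it an arbitrary fixed value.

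**Theorem 2** *Let $r\ge2$ and $q>r-1$, and let a countable family of one-point rules be given. There is a model (1), with symmetric non-Gaussian sources satisfying $E|s_i|^r<\infty$, in which none of the rules has order $q$ at $\mathbf a_1$.*

By Theorem 1, the countable family with $2d\ge r$ and $T=1,\frac12,\frac13,\dots$ always contains a rule of order $r-1$. The two theorems therefore match.

Locally, the optimal order is also attained by a single rule: use in (5) the largest $T\le1$ that maximizes $|\mathbf w^T\mathbf w^+|$. By (6), this maximum is at least $|\theta_j(\tau_0)|/2$ near $\mathbf a_j$ when $s_j$ is non-Gaussian, while $|z_i^+|\le C|z_i|^{r-1}$ holds uniformly in $T$.

Theorem 2 also shows that the moment assumptions implicit in [4] are needed. No nonlinearity guarantees quadratic convergence with $r<3$ moments, or cubic convergence with $r<4$ moments, even for symmetric sources.

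### 4.3 Algorithm without a choice of bandwidth

The threshold $T_0$ is unknown to the user. It can be avoided by letting the bandwidth decrease slowly. At step $k=0,1,\dots$, use (5) with $T_k=1/\log(k+3)$, and put

$$\mathbf w^+=E\{\mathbf xg(y)\}-E\{g'(y)\}\mathbf w+\eta_k\mathbf w,\qquad \mathbf w^*=\mathbf w^+/\|\mathbf w^+\|. \tag{7}$$

The $\eta_k$ are independent and uniform on $(0,e^{-(2d)^k})$. These small shifts serve only to exclude degeneracies in the early steps, when $T_k$ may exceed $T_0$.

**Theorem 3** *Assume that all sources are non-Gaussian and satisfy $E|s_i|^r<\infty$, where $2<r\le2d$. With probability one, for almost every initial vector, the iteration (7) is defined at every step, and there are $j$ and $c>0$ such that*

$$e_j(\mathbf w_k)\le\exp\big(-c\,(r-1)^k\big)\qquad\text{for all large }k.$$

The algorithm depends only on $d$, and in particular not on $r$.

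### 4.4 Algorithm for several units

The global results apply at each stage of an exact deflation scheme, because projecting out a column of $\mathbf A$ leaves a model of the form (1).

The local order $r-1$ also carries over to symmetric decorrelation. Suppose that $\mathbf Z=\mathbf W\mathbf A$ is within $\varepsilon$ of a signed permutation matrix. By Lemmas 1 and 2, updating each row gives a scaled permutation matrix, with scales bounded away from zero, plus $O(\varepsilon^{r-1})$. Here the sources are non-Gaussian and $T\le T_0$. The map $\mathbf Z\mapsto(\mathbf Z\mathbf Z^T)^{-1/2}\mathbf Z$ is smooth on invertible matrices and sends scaled permutations to signed ones. Hence the new error is $O(\varepsilon^{r-1})$.

## 5 Conclusions

For sources with $r$ moments, the best order that a one-point rule can guarantee is exactly $r-1$. The ordinary fixed-point update attains it with a bounded, adaptively computed nonlinearity. It then converges from almost every initial point for all non-Gaussian sources of finite variance.

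Like the convergence theorem of [4], these results concern exact expectations. We have not bounded the sample size, or the number of steps before the final rate sets in; the latter may be very large for (7). Theorem 2 does not cover methods that remember earlier projections or use matrices $E\{\mathbf x\mathbf x^Th(y)\}$, as in [18].

## A Appendix: Proofs

The positive constants $c$ and $C$ may change from line to line.

### A.1 Properties of the kernel

If $f$ is even and continuous, and $f(0)=0$, then (4) gives

$$\int_0^1f(t)J(t)\,dt=\int_0^{1/d}\sum_{l=-d}^dc_lf(lh)\,dh. \tag{8}$$

The sum is a central difference of order $2d$, a classical device for relating characteristic functions to moments [9]. For smooth $f$ it equals $(-1)^dh^{2d}E\{f^{(2d)}(hU)\}$, where $U$ is a sum of $2d$ independent uniform variables on $[-\frac12,\frac12]$. Consequently,

$$\int_0^1t^{2m}J(t)\,dt=0\quad(1\le m<d),\qquad \int_0^1t^{2m}J(t)\,dt\ne0\quad(m\ge d). \tag{9}$$

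Differentiating (4) and using (9) with $m=1$, we get

$$K'(t)=t^{-3}\int_t^1u^2J(u)\,du=-t^{-3}\int_0^tu^2J(u)\,du.$$

Thus $K'$ is constant near zero and Lipschitz on $[0,1]$. Moreover,

$$K(1)=K'(1)=0,\qquad 3K'+tK''=-J\ \text{ almost everywhere}. \tag{10}$$

For $m\ge1$, let

$$R_m(v)=\cos v-\sum_{l=0}^{m-1}\frac{(-1)^lv^{2l}}{(2l)!}.$$

Then $R_{m+1}''=-R_m$ and $|R_m(v)|\le C\min(v^{2m},v^{2m-2})$. The function $(-1)^mR_m$ is non-negative and has only isolated zeros. We claim that

$$\int_0^1(\cos vt-1)J(t)\,dt\ge c\min(v^{2d},1), \tag{11}$$

$$(-1)^{m-d}\int_0^1R_m(vt)J(t)\,dt\ge c\min(v^{2m},v^{2m-2})\qquad(m>d). \tag{12}$$

By (8), the left side of (11) equals $\int_0^{1/d}(2-2\cos hv)^d\,dh$. This is positive for $v\ne0$, has exact order $v^{2d}$ at zero, and has a positive limit at infinity.

The left side of (12) equals

$$v^{2d}\int_0^{1/d}h^{2d}\,E\{(-1)^{m-d}R_{m-d}(vhU)\}\,dh,$$

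which is positive for $v\ne0$. By (9) and the definition of $R_m$, it has exact order $v^{2m}$ at zero and $v^{2m-2}$ at infinity. Both claims now follow by continuity.

### A.2 Proof of Lemma 1

Since $y=\sum_i z_is_i$, independence gives, for $|t|\le1$,

$$\frac{E\{s_ie^{\mathrm ity}\}}{\varphi_y(t)}=-\mathrm i\,\frac{\varphi_i'(tz_i)}{\varphi_i(tz_i)}.$$

The imaginary part of this is $-(\log|\varphi_i|)'(tz_i)$. From (5) we also have $E\{g'(y)\}=\int_0^1tK(t)\,dt$. Hence

$$z_i^+=-\frac1T\int_0^1D_i'(Ttz_i)K(t)\,dt.$$

The function $D_i$ is even, so this vanishes if $z_i=0$. Otherwise, integration by parts with $D_i(0)=K(1)=0$ gives (6). ∎

### A.3 Proof of Lemma 2

Let $X=s-s'$, where $s'$ is an independent copy of $s$. Its characteristic function is $\chi=|\varphi|^2$, and it has the same orders of finite moments as $s$. We have $D=\frac12\log\chi+t^2/2$. Differentiating the definition of $\theta$, integrating by parts, and using (10) and then (9), we obtain

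$$\tau^3\theta'(\tau)=\int_0^1D(\tau t)J(t)\,dt=\frac12I(\tau),\qquad I(\tau)=\int_0^1\log\chi(\tau t)\,J(t)\,dt. \tag{13}$$

*Part (a).* Since $D(t)=o(t^2)$, both $\theta$ and $\tau\theta'$ tend to zero. This also settles the case $r=2$.

For $r>2$, let $m=\lceil r/2\rceil\le d$. As $|R_m(v)|\le C|v|^r$, the function $\chi$ is an even polynomial of degree at most $2m-2$, plus $O(|t|^r)$. The same then holds for $\log\chi$, with zero constant term. By (9), $I(\tau)=O(\tau^r)$. Thus $\theta'(\tau)=O(\tau^{r-3})$, and integration gives the bound for $\theta$.

*Part (b).* We use two classical theorems [9]. Marcinkiewicz's theorem says that if $e^Q$ is a characteristic function and $Q$ is a polynomial, then $Q$ has degree at most two. Cramér's theorem says that independent summands of a Gaussian variable are Gaussian.

There is a least $m\ge d$ for which either $EX^{2m}=\infty$ or the cumulant of $X$ of order $2m$ is non-zero. Otherwise, the moment series of the symmetric variable $X$ would be the Taylor series of $e^Q$ for a polynomial $Q$. This series converges everywhere, so $\chi=e^Q$. Then $X$, and hence $s$, would be Gaussian.

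We show that

$$\sigma I(\tau)\ge c\tau^{2m}\qquad\text{for some sign }\sigma\text{ and all small }\tau. \tag{14}$$

By (13) and $\theta(0+)=0$, this proves (b) with $M=2m-2$. The estimates below are for $\tau\to0$, uniformly in $t\in[0,1]$.

*Case 1: $EX^{2m}<\infty$.* Here $\log\chi(u)$ is an even polynomial of degree less than $2d$, plus $bu^{2m}+o(u^{2m})$ with $b\ne0$. So (14) follows from (9).

*Case 2: $EX^{2m}=\infty$ and $m>d$.* By the minimality of $m$, the quantity

$$N=E\min\big((\tau X)^{2m},(\tau X)^{2m-2}\big)$$

is finite. By monotone convergence, $\tau^{2m}=o(N)$.

Write $\chi(u)=p(u)+ER_m(uX)$, where $p$ is the Taylor polynomial of degree $2m-2$. The cumulants of orders $2d,\dots,2m-2$ vanish. Hence $\log p(u)=Q(u)+O(u^{2m})$, where $Q$ is an even polynomial of degree less than $2d$ with $Q(0)=0$. Since $|ER_m(\tau tX)|\le CN$, the mean value theorem gives

$$\log\chi(\tau t)=Q(\tau t)+ER_m(\tau tX)+o(N).$$

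By (9) and (12), $(-1)^{m-d}I(\tau)\ge cN-o(N)$. This implies (14).

*Case 3: $EX^{2d}=\infty$.* Now $m=d$. Put $N=E\min((\tau X)^{2d},1)$, so that $N\to0$ and $\tau^{2d}=o(N)$. By (11),

$$\int_0^1(\chi(\tau t)-1)J(t)\,dt\ge cN.$$

With $L(u)=\log(1+u)-u$, it therefore suffices to prove that

$$\int_0^1L(\chi(\tau t)-1)J(t)\,dt=o(N). \tag{15}$$

For $1\le l<d$, let $\mu_l=E\{(\tau X)^{2l}1(|\tau X|\le1)\}$. Splitting the expectation at $|\tau X|=1$ gives

$$\chi(\tau t)-1=p_\tau(t)+O(N),\qquad p_\tau(t)=\sum_{l=1}^{d-1}\frac{(-1)^l\mu_l}{(2l)!}t^{2l}.$$

For every fixed $R>0$, Hölder's inequality gives

$$\mu_l\le(\tau R)^{2l}+\Pr(|X|>R)^{1-l/d}N^{l/d}.$$

Letting first $\tau\to0$ and then $R\to\infty$, we see that $\mu_l=o(N^{l/d})$. In particular, $p_\tau=o(N^{1/d})$. Since $L'(0)=0$, it follows that

$$L(\chi(\tau t)-1)=L(p_\tau(t))+o(N)=\sum_{\nu=2}^{d-1}\frac{(-1)^{\nu-1}}{\nu}p_\tau(t)^\nu+o(N).$$

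The last sum is an even polynomial in $t$ of bounded degree, without constant term. Its coefficient of $t^{2l}$ is $o(N^{l/d})$. The terms with $l<d$ are annihilated by (9), and the others are $o(N)$. This proves (15). ∎

### A.4 Proof of Theorems 1 and 3

Let $T_0$ be the smallest of the numbers $\tau_0$ of the non-Gaussian sources, and let $M$ be the largest of their exponents. Put $q=r-1$.

If $s_j$ is non-Gaussian and $e_j(\mathbf w)\le1/2$, then $\|\mathbf z^+\|\ge|z_j^+|\ge c$ by Lemma 2(b). By Lemma 2(a), $|z_i^+|\le C|z_i|^q$ and $z_i^+=o(|z_i|)$. Since $e_j(\mathbf w)^2=\sum_{i\ne j}z_i^2$, Theorem 1(a) follows.

In Theorem 1(b), we may assume that no source is Gaussian. Indeed, any Gaussian coordinates vanish from the first step on. If there are such coordinates, the other coordinates of a uniform initial vector have a joint density. On each of these, (6) acts as a strictly monotone map with non-zero derivative away from zero. The first iterate therefore has a density on the sphere of the non-Gaussian coordinates. If there is only one non-Gaussian coordinate, it is already a solution.

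We treat the two global statements together. Write $\mathbf z^{k+1}=\Phi_k(\mathbf z^k)$, where

$$\Phi_k=\frac{\mathbf F_k}{\|\mathbf F_k\|},\qquad F_{k,i}(z_i)=z_i\big(\theta_i(T_k|z_i|)+\eta_k\big).$$

In Theorem 1, $T_k=T$ and $\eta_k=0$. By Lemma 2(a), the $F_{k,i}$ are continuously differentiable on $[-1,1]$, with uniformly bounded derivatives. For constant $T$, the instability proved below is of the kind found in [1]. We give a direct argument, which also allows the map to vary with $k$.

*Step 1: preimages of null sets are null.* We drop the index $k$ in this step. The map $\Phi$ is defined and is a local diffeomorphism of the sphere wherever

$$-\det\begin{pmatrix}\operatorname{diag}(F_i')&\mathbf F\\ \mathbf z^T&0\end{pmatrix}=\sum_iz_iF_i\prod_{l\ne i}F_l'\ne0. \tag{16}$$

Indeed, (16) implies that $\mathbf F\ne0$, and that no non-zero tangent vector is sent to a multiple of $\mathbf F$.

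In Theorem 1, (16) holds whenever all $z_i\ne0$, because Lemma 2(b) gives $F_i'\ne0$ and $z_iF_i/F_i'>0$. In Theorem 3, the sum in (16) is, for fixed $\mathbf z$, a monic polynomial of degree $n$ in $\eta$. By Fubini's theorem, with probability one, (16) holds almost everywhere for every $k$. We fix such a sequence $(\eta_k)$.

Thus almost every orbit is defined, and preimages of null sets under each $\Phi_k$ are null.

*Step 2: each coordinate survives or dies.* Every unit vector has a coordinate of size at least $n^{-1/2}$. By Lemma 2(b), there is a $k_1$ such that $\|\mathbf F_k\|\ge cT_k^M$ on the sphere for all $k\ge k_1$. For these $k$, the map $\Phi_k$ has Lipschitz constant at most $\Lambda_k=CT_k^{-M}$, where $C$ is taken large and $\Lambda_k\ge2$. Put

$$\delta_k=\frac{2^{-k}}{\Lambda_{k_1}\cdots\Lambda_k}.$$

We claim that, if $k_1$ is large enough, there is a sequence $\ell_k\in(0,1)$, with $\ell_k=k^{-o(1)}$ and independent of the orbit, such that every coordinate does one of the following:

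- it *survives*: $|z_i^k|\ge\ell_k$ for all $k\ge k_1$;
- it *dies*: $|z_i^k|\le\delta_k$ for all large $k$.

In Theorem 1, $\Lambda_k=\Lambda$ is constant and $|z_i^{k+1}|\le\Lambda|z_i^k|\,|\theta_i(T|z_i^k|)|$. Take $\ell_k=\ell$ so small that $\Lambda|\theta_i(Tu)|\le1/2$ for all $i$ and $u\le\ell$. A coordinate that falls below $\ell$ tends to zero, and so does its contraction factor. It therefore dies.

In Theorem 3, we have $1<q<2d$ and

$$|z_i^{k+1}|\le\Lambda_k\max\big(|z_i^k|^q,\ e^{-(2d)^k}\big).$$

Define $\lambda_k=\exp(-\sum_{l\ge k}q^{k-l-1}\log\Lambda_l)$. Then $\Lambda_k\lambda_k^q=\lambda_{k+1}$ and $\log(1/\lambda_k)=O(\log\log k)$. If $k_1$ is large enough, the ratios $v_k=|z_i^k|/\lambda_k$ satisfy

$$v_{k+1}\le\max\big(v_k^q,\ e^{-q^{k+1}}\big)\qquad(k\ge k_1).$$

If $v_{k'}\le1/e$ for some $k'\ge k_1$, induction gives

$$|z_i^k|\le v_k\le\exp(-q^{k-k'})\qquad(k\ge k'). \tag{17}$$

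Since $\log(1/\delta_k)=O(k\log\log k)$, such a coordinate dies. The claim follows with $\ell_k=\lambda_k/e$.

*Step 3: two survivors occur only on a null set.* Fix a set $S$ of at least two indices, and a time $k_2\ge k_1$. Let $Z$ be the closed set of states at time $k_2$ whose orbits satisfy

$$|z_i^k|\ge\ell_k\quad(i\in S),\qquad |z_i^k|\le\delta_k\quad(i\notin S),\qquad\text{for all }k\ge k_2.$$

We show that $Z$ is null whenever $k_2$ is large enough.

For large $k$, the shift $\eta_k$ is negligible compared with $(T_k\ell_k)^M$. By Lemma 2, there are then numbers $\gamma_k=c(T_k\ell_k)^M=k^{-o(1)}$ in $(0,1]$ such that

$$\gamma_k\le\frac{d}{d\xi}\log\big|\theta_i(T_ke^\xi)+\eta_k\big|\le\frac1{\gamma_k}\qquad(\log\ell_k\le\xi\le0). \tag{18}$$

The absolute values of the coordinates evolve independently of their signs, with the same Lipschitz constants. Let $\mathbf u^k$ and $\tilde{\mathbf u}^k$ be the vectors of absolute values for two points of $Z$ that agree outside $S$ at time $k_2$. For $i\in S$, define

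$$b_i^k=\log\frac{u_i^k}{\tilde u_i^k},\qquad H_k=\max_{i\in S}b_i^k-\min_{i\in S}b_i^k,\qquad \rho_k=\log\frac{\|\mathbf u_S^k\|}{\|\tilde{\mathbf u}_S^k\|}.$$

The number $\rho_k$ lies between the smallest and the largest $b_i^k$. Since $\rho_{k_2}=0$, we have $|b_i^{k_2}|\le H_{k_2}$, and hence $\|\mathbf u^{k_2}-\tilde{\mathbf u}^{k_2}\|\le\sqrt n\,H_{k_2}$.

For large $k_2$, we have $\|\mathbf u_S^k\|^2=1-\|\mathbf u_{S^c}^k\|^2\ge1/2$, and likewise for $\tilde{\mathbf u}^k$. The Lipschitz bounds and the definition of $\delta_k$ then give

$$|\rho_k|\le2\sqrt n\,\delta_k\|\mathbf u^k-\tilde{\mathbf u}^k\|\le2n\,2^{-k}H_{k_2}. \tag{19}$$

Normalization adds the same number to every $b_i$, so it does not affect $H_k$. Before normalization, (18) shows that one step multiplies each $b_i^k$ by a factor between $1+\gamma_k$ and $1+1/\gamma_k$. If the largest $b_i^k$ is negative, its absolute value is at most $|\rho_k|$. The same holds for the smallest one if it is positive. In all cases, therefore,

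$$H_{k+1}\ge(1+\gamma_k)H_k-2|\rho_k|/\gamma_k.$$

Take $k_2$ so large that $\sum_{k\ge k_2}4n\,2^{-k}/\gamma_k\le1/2$. Dividing by the accumulated factors $1+\gamma_l$ and summing, we obtain from (19)

$$H_k\ge\frac12H_{k_2}\prod_{l=k_2}^{k-1}(1+\gamma_l).$$

The product grows like $\exp(k^{1-o(1)})$, whereas $H_k\le2\log(1/\ell_k)=o(\log k)$. Hence $H_{k_2}=0$, and so $\mathbf u^{k_2}=\tilde{\mathbf u}^{k_2}$.

Fixing the coordinates outside $S$ leaves a sphere of dimension $|S|-1\ge1$. We have shown that $Z$ meets each such sphere in finitely many points. By Fubini's theorem, $Z$ is null.

*Conclusion.* An orbit with at least two survivors enters one of these countably many null sets. By Step 1, the initial vectors of such orbits form a null set. At least one coordinate survives, since $\|\mathbf z^k\|=1$. Thus, for almost every initial vector, all coordinates but one die. This proves Theorem 1(b), and (17) gives the rate in Theorem 3. ∎

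### A.5 Proof of Theorem 2

We construct pairs of models that have different solutions but give a rule the same input. This is the usual principle for bounding the order of an iteration [17]. A category argument then produces one fixed model.

It suffices to treat $n=2$. For larger $n$, append fixed symmetric, bounded sources along the remaining coordinate axes. They contribute nothing to $P$ or $\mathbf Q$ when $\mathbf w$ lies in the first coordinate plane.

Choose numbers $p$ and $b$ with $r<p$ and $p-1<b<q$. Note that $p>2$ and $b>1$.

*Step 1: a space of models.* Let $\mathcal E$ consist of the functions $f:(0,\infty)\to\mathbb R$ for which $(1+u)^pf(u)$ is bounded and uniformly continuous as a function of $\log u$. It is a Banach space with the norm $\|f\|=\sup_u(1+u)^p|f(u)|$. The dilations $\Delta_\lambda f(u)=f(u/\lambda)$ act on $\mathcal E$, and

$$\|\Delta_\lambda\|\le\max(1,\lambda^p),\qquad \Delta_\lambda f\to f\ \text{ as }\lambda\to1. \tag{20}$$

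Put

$$\psi_f(t)=2\int_0^\infty(\cos tu-1)f(u)\frac{du}u,\qquad V(f)=2\int_0^\infty uf(u)\,du.$$

The functional $V$ is continuous on $\mathcal E$. Also $\psi_{\Delta_\lambda f}(t)=\psi_f(\lambda t)$ and $V(\Delta_\lambda f)=\lambda^2V(f)$.

If $f>0$, then $e^{\psi_f}$ is the characteristic function of a symmetric, non-Gaussian, infinitely divisible distribution with variance $V(f)$. Such a distribution has a finite $r$-th absolute moment if its Lévy measure has one on $|u|>1$ [11, Theorem 25.3]. This holds here because $r<p$.

Let $\mathcal A$ be the complete metric space of triples $(f_1,f_2,\omega)\in\mathcal E^2\times\mathbb R$ with $V(f_1)=V(f_2)=1$. Let $\mathcal M$ be the non-empty open subset on which $\inf_u(1+u)^pf_i(u)>0$ for $i=1,2$. A point of $\mathcal M$ defines a model with source characteristic functions $e^{\psi_{f_i}}$, in which $\mathbf A$ is the rotation by $\omega$.

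*Step 2: indistinguishable models.* For $0<\vartheta<\pi/2$, let $(z_1,z_2)=(\cos\vartheta,\sin\vartheta)$ and

$$\mathbf w=z_1\mathbf a_1+z_2\mathbf a_2,\qquad \mathbf w_\perp=-z_2\mathbf a_1+z_1\mathbf a_2,\qquad h_i=\Delta_{z_i}f_i.$$

Then $\varphi_y=\exp\psi_{h_1+h_2}$. The computation in Appendix A.2 gives, for all real $t$,

$$\frac{\mathrm i\,E\{\mathbf xe^{\mathrm ity}\}}{\varphi_y(t)}=\psi'_{h_1+h_2}(t)\,\mathbf w+\psi'_{h_2\cot\vartheta-h_1\tan\vartheta}(t)\,\mathbf w_\perp.$$

By the uniqueness of Fourier transforms, $P$ and $\mathbf Q$ are determined by $\mathbf w$ and the two functions

$$h_1+h_2,\qquad h_2\cot\vartheta-h_1\tan\vartheta. \tag{21}$$

Take a second angle $\tilde\vartheta\in(0,\pi/2)$, and write $\varepsilon=\tan\vartheta$ and $\tilde\varepsilon=\tan\tilde\vartheta$. Exactly one pair $(\tilde h_1,\tilde h_2)$ gives the same two functions (21) at the angle $\tilde\vartheta$. It is

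$$\tilde h_1=(1-\alpha)h_1+\beta h_2,\qquad \tilde h_2=\alpha h_1+(1-\beta)h_2,$$

where

$$\alpha=\frac{\tilde\varepsilon(\tilde\varepsilon-\varepsilon)}{1+\tilde\varepsilon^2},\qquad \beta=\frac{\varepsilon-\tilde\varepsilon}{\varepsilon(1+\tilde\varepsilon^2)}.$$

The functional $V$ takes the values $1$ and $0$ on the two functions in (21). It follows that $V(\tilde h_i)=\tilde z_i^2$, where $(\tilde z_1,\tilde z_2)=(\cos\tilde\vartheta,\sin\tilde\vartheta)$. Hence

$$\Gamma(f_1,f_2,\omega)=\big(\Delta_{1/\tilde z_1}\tilde h_1,\ \Delta_{1/\tilde z_2}\tilde h_2,\ \omega+\vartheta-\tilde\vartheta\big)$$

maps $\mathcal A$ continuously to itself. It is a homeomorphism, since exchanging the two angles gives its inverse.

Suppose that $\mathsf m$ and $\Gamma\mathsf m$ both lie in $\mathcal M$. Then the input $(\mathbf w,P,\mathbf Q)$ is the same in the model $\mathsf m$ at the angle $\vartheta$ as in the model $\Gamma\mathsf m$ at the angle $\tilde\vartheta$. Their first columns, however, differ by the angle $|\tilde\vartheta-\vartheta|$.

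For $l\ge2$, let $\Gamma_l$ correspond to $\vartheta_l=1/l$ and $\tilde\vartheta_l=1/l+l^{-b}$. Its first two components are

$$\tilde f_1=(1-\alpha)\Delta_{z_1/\tilde z_1}f_1+\beta\Delta_{z_2/\tilde z_1}f_2,\qquad \tilde f_2=\alpha\Delta_{z_1/\tilde z_2}f_1+(1-\beta)\Delta_{z_2/\tilde z_2}f_2.$$

As $l\to\infty$, we have $z_i/\tilde z_i\to1$, $\alpha=O(l^{-b-1})$ and $\beta=O(l^{1-b})$. By (20), $\|\Delta_{z_2/\tilde z_1}\|\le1$ for large $l$, and

$$\alpha\|\Delta_{z_1/\tilde z_2}\|=O(l^{p-b-1})\to0.$$

Therefore

$$\Gamma_l\mathsf m\to\mathsf m\qquad\text{for every }\mathsf m\in\mathcal A. \tag{22}$$

*Step 3: the category argument.* Fix a rule. For an integer $N\ge2$, let $\mathcal G_N\subset\mathcal M$ be the set of models in which

$$e_1(\mathbf w^*)\le Nl^{-q}\quad\text{at both angles }\vartheta_l,\tilde\vartheta_l,\text{ for all }l\ge N.$$

Every model in which the rule has order $q$ at $\mathbf a_1$ belongs to some $\mathcal G_N$. At a fixed angle, the distribution of $(\mathbf x,y)$ is weakly continuous in the model. The input of the rule is therefore a measurable function of the model, and $\mathcal G_N$ is a Borel set.

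A Borel set that is not meagre is comeagre in some non-empty open set [6]. Suppose that $\mathcal G_N$ is comeagre in such a set $\mathcal U\subset\mathcal M$. By (22), the open set $\mathcal U\cap\Gamma_l^{-1}\mathcal U$ is non-empty for all large $l$. Both $\mathcal G_N$ and $\Gamma_l^{-1}\mathcal G_N$ are comeagre in it. By Baire's theorem, there is an $\mathsf m$ such that $\mathsf m$ and $\Gamma_l\mathsf m$ both belong to $\mathcal G_N$.

By Step 2, the rule returns the same vector in these two models, whose first columns are at the angle $l^{-b}$. The sine of the angle between lines satisfies the triangle inequality, so

$$\sin(l^{-b})\le2Nl^{-q}.$$

This is false for large $l$, because $b<q$. Hence every $\mathcal G_N$ is meagre.

The union of these sets, over all $N$ and over the countably many rules, is still meagre. By Baire's theorem it does not cover $\mathcal M$, and any model outside it has the stated property. ∎
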